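# Deterministic Clarke Gradients of Parametrized Piecewise Linear Programs Are Not Cheap — An Unconditional Bound in Real Arithmetic

Claude

*Autonomous unpublished manuscript*

The gradient of a smooth program costs a constant multiple of one function evaluation. In this paper we prove that this principle has no deterministic counterpart for piecewise linear programs whose real coefficients are part of the input. We construct programs with $s$ operations for which every deterministic algorithm based on real arithmetic and comparisons needs $\Omega(s\log s)$ operations to return a single Clarke gradient. All operations are counted on both sides, and no unproved hypothesis is used. The bound persists if the function is promised to be linear, whereas $O(s)$ operations are known to suffice almost surely with one random vector. For a family with dense layers, the deterministic cost has exactly the exponent of matrix multiplication.

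**Keywords:** Generalized gradient, Directionally active gradient, Cheap gradient principle, Algorithmic differentiation, Algebraic computation tree

## 1 Introduction and motivation

Most methods of nonsmooth optimization assume that a generalized gradient is available at every point. Bethke, Griewank and Walther [3] argue that this is realistic only if the objective is given by a program made of smooth operations and absolute values. Their deterministic conjugate gradient method uses two directionally active gradients per iteration, to be supplied by the reverse mode of algorithmic differentiation. For rational programs the reverse mode costs a bounded number of function evaluations [1]. For large problems it matters whether the same can be guaranteed at kinks, where an exact line search often stops.

The known general procedures are of two kinds. Lexicographic differentiation and its relatives [21, 17, 13, 16] are deterministic, but their worst case overhead grows linearly with the dimension. Kakade and Lee [15] obtain a constant overhead by breaking ties with a random direction, and their answer is correct almost surely. A deterministic constant overhead is known for special structures, such as networks that are differentiated with respect to parameters including their biases [19].

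Bolte, Boustany, Pauwels and Pesquet-Popescu [7] single out the existence of a cheap subgradient principle as an open question and conjecture a negative answer. They show that many directional derivatives of a parametrized program can cost as much as a matrix product, and that finding two distinct Clarke gradients is NP-hard. Neither result bounds the cost of one generalized gradient. The lower bounds for deterministic nonsmooth optimization in [14, 18] do not apply either, since they hide the objective behind an oracle.

We prove the conjecture for deterministic algorithms that use $+,-,\times,/$ and comparisons of real numbers. As in [7, Theorem 3], the program has coefficients that the algorithm receives as input and with respect to which it does not differentiate. For every large $n$, Theorem 1 gives a piecewise linear program in $n$ variables with $O(n^2)$ operations for which one Clarke gradient costs $\Omega(n^2\log n)$ operations. The algorithm may be tailored to the program, may contain arbitrary real constants, and may compute quantities of any degree. It only has to be correct when the function is *linear*. Hence, the bound applies to every notion of generalized gradient that reduces to the gradient on linear functions. It also applies to finding any point of descent after a quadratic term has been added, so an optimization method cannot escape it by avoiding gradients.

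Randomization is known to help in testing algebraic identities [12, 9]. The difficulty here is that a Clarke gradient does not reveal whether any particular identity holds. The main new step is a parity argument, which shows that a correct algorithm must nevertheless do much of the work of an identity test. It is combined with a linear network whose Jacobian satisfies few polynomial relations. Differentiating the tests of an algorithm is an idea found in the work of Lickteig [20], and the final count rests on Strassen's degree method [22].

Section 2 fixes the model and collects the tools. Section 3 describes the programs and contains the parity argument. The unconditional bound is proved in Section 4. Section 5 treats dense layers, and Section 6 gives a summary and the limits of the results.

Throughout, $N:=n^2$, matrices in $\mathbb R^{n\times n}$ are identified with vectors in $\mathbb R^N$, and $E_i$ is the $i$th row of a matrix $E$. The norm $\|\cdot\|$ is Euclidean, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are independent of $n$ and of the algorithm.

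## 2 Required constructs of nonsmooth analysis and algebraic complexity

**Generalized gradients** For a piecewise linear $f\colon\mathbb R^n\to\mathbb R$, the Bouligand differential $\partial_Bf(x)$ consists of the limits of gradients at points tending to $x$. Its convex hull is the Clarke differential $\partial_Cf(x)$. Following [3], the elements of
$$\partial f(x;d):=\{g\in\partial_Bf(x)\colon\langle g,d\rangle=f'(x;d)\}$$
are called directionally active gradients.

**Programs and algorithms** A *piecewise linear program* with variables $x\in\mathbb R^n$ and coefficients $z\in\mathbb R^D$ is a straight-line program that starts from the components of $x$. Each operation is an addition, a subtraction, an absolute value, or a multiplication by a rational number or a component of $z$. Its length is the number of operations, and its result is denoted by $f_z(x)$. Using $\max(0,\cdot)$ in place of $|\cdot|$ changes the length by a bounded factor.

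A *deterministic algorithm* is an algebraic computation tree [2, 8] of the following kind. Each step either applies one of $+,-,\times,/$ to inputs, real constants or earlier results, or branches according to whether such a quantity is negative, zero or positive. The tree may be infinite. On each input for which an answer is required it must stop without dividing by zero, and its cost there is the number of steps taken. The tree may depend on the program in any way, but $z$ is an input.

**Breaking ties** The following upper bounds are essentially those of [15] and [17, 13]. We include the short argument to exhibit the directional activity.

**Proposition 1** (Upper bounds)**.** *For a piecewise linear program of length $s\ge n$ and any $z,x,d$, an element of $\partial f_z(x;d)$ can be computed deterministically in $O(ns)$ steps. Given a random vector $\zeta\in\mathbb R^n$ with a density, $O(s)$ steps yield such an element almost surely.*

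*Proof.* Propagate the triples $(x_i,d_i,\zeta_i)$ through the program. At the $l$th absolute value, multiply the triple by the sign $\sigma_l$ of its first nonzero component, with $\sigma_l=1$ if there is none. Replacing the absolute values by these signs gives a linear program, whose gradient $g$ is found by one reverse sweep.

For each of the finitely many sign vectors, the arguments of the absolute values become linear forms. Almost surely, none of the nonzero forms vanishes at $\zeta$. For the computed signs, the $l$th form is then either zero or has the sign $\sigma_l$ at $x_\tau:=x+\tau d+\tau^2\zeta$ for all small $\tau>0$. By induction along the program, $f_z=\langle g,\cdot\rangle$ near $x_\tau$. Letting $\tau\searrow0$ gives $g\in\partial_Bf_z(x)$ and $\langle g,d\rangle=f_z'(x;d)$. The deterministic version replaces $\zeta$ by the $n$ unit vectors, which enter $x_\tau$ with the factors $\tau^2,\dots,\tau^{n+1}$. □

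**Tools from algebraic geometry** From real algebraic geometry [5] we use three facts.

- A real polynomial has finitely many critical values.
- *Łojasiewicz inequality.* If $u,v$ are continuous semialgebraic functions on a compact semialgebraic set and $u^{-1}(0)\subseteq v^{-1}(0)$, then $|v|^\rho\le\kappa|u|$ for some $\rho\in\mathbb N$ and $\kappa>0$.
- *Curve selection.* If $0$ lies in the closure of a semialgebraic set $S$, there is an analytic arc $\phi$ with $\phi(0)=0$ and $\phi(\tau)\in S$ for small $\tau>0$.

Let $\mathbb P:=\bigcup_{l\ge1}\mathbb C((\varepsilon^{1/l}))$ be the algebraically closed field of Puiseux series. A series is *real* if its coefficients are real, *bounded* if it contains no negative power of $\varepsilon$, and *small* if it contains only positive powers. The constant term of a bounded series $y$ is $y(0)$. These terms apply to vectors and matrices entrywise.

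A multiplication is *nonscalar* if neither factor is a constant. By the theorem of Baur and Strassen [1], a polynomial with a division-free straight-line program of length $t$ has a gradient that is computable without divisions and with $O(t)$ nonscalar multiplications.

Finally, let $\xi\colon\mathbb C^D\to\mathbb C^N$ be computable without divisions and with $L$ nonscalar multiplications. Its graph is an irreducible variety of dimension $D$ and degree at most $2^L$ [22]. On an irreducible variety of dimension $D$ and degree $\Delta$, the polynomials of degree at most $\ell$ span a space of dimension at most $\Delta\binom{\ell+D}{D}$ [10]. Thus,
$$\dim\{F(z,\xi(z))\colon\deg F\le\ell\}\le2^L\binom{\ell+D}{D}.\tag{1}$$

## 3 The construction in a nutshell

**A linear function in disguise** Let $x\mapsto M(c)x$, with $M(c)\in\mathbb R^{n\times n}$, be computed by a program without absolute values. Assume that its length and the number $m$ of its coefficients $c\in\mathbb R^m$ are $O(n^2)$. Two choices of $M$ are made in Sections 4 and 5. For
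$$z=(c^1,c^2,C^1,C^2)\in\mathbb R^D,\qquad D:=2m+2N,$$
put $E^\nu:=C^\nu-M(c^\nu)$ for $\nu=1,2$ and
$$f_z(x):=\sum_{i=1}^n\operatorname{med}\bigl(0,\ i\,(E^1x)_i,\ (E^2x)_i\bigr).\tag{2}$$
The median is given by
$$\operatorname{med}(0,u,v)=\tfrac12(u+v)+\tfrac14\bigl|u+v-|u-v|\bigr|-\tfrac14\bigl|u+v+|u-v|\bigr|.$$
Since $E^\nu x=C^\nu x-M(c^\nu)x$ can be evaluated without forming $E^\nu$, Equation (2) defines a piecewise linear program of length $\Theta(n^2)$.

For $\mathbf c=(c^1,c^2)$, $E\in\mathbb R^N$ and $w\in\mathbb R$, let
$$Z(\mathbf c,E,w):=\bigl(c^1,\ c^2,\ M(c^1)+E,\ M(c^2)+wE\bigr).$$
We call $z$ *admissible* if it has this form with $w\ge0$. Then $\operatorname{med}(0,iu,wu)=\min(i,w)u$ for all $u$, so that $f_z$ is linear:
$$f_z(x)=\langle g(z),x\rangle,\qquad g(z)=\sum_{i=1}^n\min(i,w)E_i.\tag{3}$$
For $j=1,\dots,n+1$ and $w\in(j-1,j)$, this gradient equals
$$G_j(E,w):=\sum_{i<j}iE_i+w\sum_{i\ge j}E_i.$$
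We regard each $G_j$ as a polynomial map defined for all $w$. These maps satisfy
$$G_{j+1}(E,w)-G_j(E,w)=(j-w)E_j\qquad\text{for }j=1,\dots,n.\tag{4}$$

**Definition 1** (Stationarity test)**.** A *stationarity test* is a deterministic algorithm that decides for every admissible $z$ whether $g(z)=0$.

For a given $w$, only the $n$ equations $G_j(E,w)=0$ have to be checked, and one reverse sweep does that. However, $w$ is not among the inputs, and it can take any value in every neighborhood of a point with $E=0$. We will see that the test therefore has to deal with all $G_j$ at once, and by (4) with all $N$ entries of $E$.

**From an algorithm to a polynomial** Fix a stationarity test, and let $K_0\subset\mathbb R$ be the countable field generated by its constants. Let the components of $\mathbf c_*\in\mathbb R^{2m}$ be algebraically independent over $K_0$, which is true for almost every $\mathbf c_*$. Let $t$ be the cost of the test at $z_*:=Z(\mathbf c_*,0,0)$.

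**Lemma 1.** *There is a nonnegative polynomial $p\in K_0[z]$ with a division-free program of length $O(t)$ such that $p(z_*)=0$, and $g(z)=0$ for every admissible zero $z$ of $p$ close to $z_*$.*

*Proof.* Follow the path of $z_*$, and represent each intermediate result by a numerator and a denominator that does not vanish at $z_*$. This takes at most four operations per step. Let $p$ be the sum of the squared numerators of those tested quantities that vanish at $z_*$. The other tested quantities keep their signs near $z_*$. Hence, every zero of $p$ close to $z_*$ follows the same path and receives the same answer, namely that the gradient vanishes. □

Choose $w\in(0,1)$ and $b\in\mathbb R^N$ such that $w,b_1,\dots,b_N$ are algebraically independent over $K:=K_0(\mathbf c_*)$, and define
$$\xi(z):=\nabla_{C^1}p(z)+w\nabla_{C^2}p(z).\tag{5}$$
This polynomial map has coefficients in $K_0(w)$ and is computable with $L=O(t)$ nonscalar multiplications.

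**A parity argument** The next lemma shows that $\xi$ points in the generic direction $b$ along an arc ending in $z_*$. Its proof counts the solutions of a proximal equation. Their number is odd, while those that violate one of the equations $G_j=0$ come in pairs.

**Lemma 2** (Generic limit direction)**.** *There are $r\in\mathbb N$ and a small vector $y\in\mathbb P^N$ such that*
$$\xi\bigl(Z(\mathbf c_*,\varepsilon y,w)\bigr)=\varepsilon^r(b-y).\tag{6}$$

*Proof.* For $j=1,\dots,n+1$, put $w_j:=w+j-1\in(j-1,j)$ and $q_j(E):=p(Z(\mathbf c_*,E,w_j))$. Then $q_j\ge0=q_j(0)$, and $\nabla q_1(E)=\xi(Z(\mathbf c_*,E,w))$.

*Step 1: Two local inequalities.* There are a closed ball $U\subset\mathbb R^N$ around $0$ and constants $\rho\in\mathbb N$, $\kappa>0$ such that for all $E\in U$ and all $j$
$$\|G_j(E,w_j)\|^\rho\le\kappa\|\nabla q_j(E)\|,\tag{7}$$
$$\langle\nabla q_1(E),E\rangle\ge-\tfrac12\|\nabla q_1(E)\|\,\|E\|.\tag{8}$$
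Indeed, $q_j$ has finitely many critical values, so each critical point near $0$ is a zero of $q_j$. By Lemma 1 it is a zero of $G_j(\cdot,w_j)$, and the Łojasiewicz inequality gives (7).

If (8) failed arbitrarily close to $0$, it would fail along an analytic arc $\phi(\tau)$, $\tau>0$, with $\phi(0)=0$. The directions of $\phi(\tau)$ and $\phi'(\tau)$ have the same limit. Thus $q_1\circ\phi$ would be strictly decreasing for small $\tau$, contrary to $q_1\ge q_1(0)$.

It follows from (8) that for real $y$, $\varepsilon>0$ and $\lambda\ge0$
$$\|y+\lambda\nabla q_1(\varepsilon y)\|^2\ge\tfrac34\|y\|^2\qquad\text{whenever }\varepsilon y\in U.\tag{9}$$

*Step 2: An odd number of solutions.* Let $r:=\rho+1$ and consider over $\mathbb P$ the equation
$$y+\varepsilon^{-r}\nabla q_j(\varepsilon y)=b.\tag{10}$$
Its left side is a polynomial map with coefficients in $K(w,\varepsilon)$. By the algebraic Sard theorem, its critical values satisfy a nonzero polynomial equation over this field. Hence $b$ is a regular value, and (10) has finitely many solutions, all nondegenerate.

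These solutions are algebraic over $\mathbb C(\varepsilon)$ and therefore convergent. For every sufficiently small real $\varepsilon>0$, their values are distinct and nondegenerate, and they are exactly the solutions in $\mathbb C^N$ of the specialized equation. Complex conjugation permutes the series, so such a value is real exactly if the series is real. Let $\Sigma_j$ be the set of bounded solutions of (10).

Take $j=1$, a sufficiently small $\varepsilon>0$, and the real ball $\|y\|\le2\|b\|$. By (9), the homotopy $y+\lambda\nabla q_1(\varepsilon y)$, $0\le\lambda\le\varepsilon^{-r}$, avoids $b$ on the boundary. The Brouwer degree is therefore one, and the ball contains an odd number of real solutions. By (9), every bounded real series solving (10) has its value in this ball, whereas the unbounded ones leave it. Thus $\Sigma_1$ has an odd number of real elements. The others occur in conjugate pairs, so $|\Sigma_1|$ is odd.

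*Step 3: Comparison of the intervals.* Define the *type* of $y\in\Sigma_j$ as
$$\{i\in\{1,\dots,n+1\}\colon G_i(y(0),w_j)=0\}.$$
If $y\in\Sigma_j$ is real, then (7) and (10) give
$$\varepsilon^\rho\|G_j(y,w_j)\|^\rho\le\kappa\varepsilon^{\rho+1}\|b-y\|$$
for small $\varepsilon>0$. Hence, its type contains $j$. Since conjugation preserves types, each type that omits $j$ occurs an even number of times in $\Sigma_j$.

The automorphism of the field $K(b,w)$ that fixes $K(b)$ and sends $w$ to $w_j$ extends to an automorphism of $\mathbb C$. Applied to the coefficients of a series, it preserves boundedness and turns the first equation (10) into the $j$th. It thus maps $\Sigma_1$ bijectively onto $\Sigma_j$. It also preserves types, because the $G_i$ have integer coefficients.

Consequently, every type other than $\{1,\dots,n+1\}$ occurs an even number of times in $\Sigma_1$. As $|\Sigma_1|$ is odd, some $y\in\Sigma_1$ satisfies $G_i(y(0),w)=0$ for all $i$. Equation (4) gives $y(0)=0$, and (10) with $j=1$ is (6). □

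## 4 The unconditional lower bound

**A network with nearly orthogonal shortest paths** We now construct $M$. The lattice paths below are products of the consistent digital segments of [11]. The quadratic edge lengths follow a device of Strassen [23], and spectral estimates for systems of unique shortest paths appear in [6].

Let $T:=\lceil7n^{1/3}\rceil$ and $\mathbb T:=(\mathbb Z/(T+1)\mathbb Z)^2$. A *block* is the directed graph on $\{0,\dots,T\}\times\mathbb T$ with the edges
$$(\ell-1,v)\to(\ell,v+\sigma),\qquad\sigma\in\{0,1\}^2.$$
Take blocks numbered $k=2,\dots,2n$, sources $j=1,\dots,n$ and sinks $i=1,\dots,n$. For each pair $(i,j)$ choose $u_{ij}\in\mathbb T$ and $a_{ij}\in\{0,\dots,T\}^2$. Add an edge from source $j$ to the vertex $(0,u_{ij})$ of block $i+j$, and an edge from the vertex $(T,u_{ij}+a_{ij})$ of that block to sink $i$. The number of edges is
$$m=4T(T+1)^2(2n-1)+2n^2=O(n^2).$$
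Each edge carries its own coefficient. Let $M(c)_{ij}$ be the sum, over all paths from source $j$ to sink $i$, of the product of the coefficients along the path. One pass through the graph evaluates $M(c)x$ with $O(m)$ operations.

For the analysis only, choose permutations $\theta_1,\theta_2$ of $\{1,\dots,T\}$ and assign lengths as follows.

- The edge $(\ell-1,v)\to(\ell,v+\sigma)$ has length $\sigma_1\theta_1(\ell)+\sigma_2\theta_2(\ell)$.
- The edge from source $j$ to block $k$ has length $T^2(k-2j)^2$.
- The edge from block $k$ to sink $i$ has length $T^2(k-2i)^2$.

**Lemma 3.** *There is a unique shortest path $\pi_{ij}$ from source $j$ to sink $i$. Let $\Pi$ be the matrix whose $N$ columns are the incidence vectors of these paths on the edges inside the blocks. The $u_{ij}$, $a_{ij}$ and $\theta_\nu$ can be chosen such that at most $N/6$ eigenvalues of $\Pi^\top\Pi$ are smaller than $T/2$.*

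*Proof.* The first and last edge of a path from $j$ to $i$ through block $k$ have the total length
$$2T^2\bigl((k-i-j)^2+(i-j)^2\bigr).$$
The other edges contribute at most $T(T+1)<2T^2$. A shortest path therefore uses block $i+j$, which it enters at $(0,u_{ij})$ and leaves at $(T,u_{ij}+a_{ij})$. It must advance exactly $a_{ij,\nu}$ times in coordinate $\nu$. The unique shortest choice is to do so in the layers $\ell$ with $\theta_\nu(\ell)\le a_{ij,\nu}$.

Now choose all $u_{ij}$, $a_{ij}$ and $\theta_\nu$ independently and uniformly. Consider the paths of two different pairs in the same block, with data $(u,a)$ and $(u',a')$. Given $a$, $a'$ and the permutations, they meet in a prescribed layer with probability $(T+1)^{-2}$. Their displacements in coordinate $\nu$ over the next $h$ layers agree exactly if none of the $h$ corresponding values of $\theta_\nu$ lies in $(\min(a_\nu,a'_\nu),\max(a_\nu,a'_\nu)]$. Each value $\delta$ of $|a_\nu-a'_\nu|$ has probability at most $2/(T+1)$. Hence, this agreement has probability at most
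$$\frac2{T+1}\sum_{\delta=0}^T\binom{T-\delta}{h}\Big/\binom Th=\frac2{T+1}\binom{T+1}{h+1}\Big/\binom Th=\frac2{h+1}.$$
The two coordinates are independent, and each common edge forces a meeting in the layer where it ends. The expected square of the number of common edges is thus at most
$$\frac{2T}{(T+1)^2}\sum_{h\ge0}\frac4{(h+1)^2}\le\frac{14}T.$$

The diagonal entries of $\Pi^\top\Pi$ equal $T$, and at most $n^3$ ordered pairs of paths share a block. For some choice of the data, the squared Frobenius norm of $\Pi^\top\Pi-TI$ is therefore at most $14n^3/T$. Each eigenvalue below $T/2$ contributes more than $T^2/4$, so there are at most $56n^3/T^3\le N/6$ of them. □

We fix such a choice and put $Q:=\lfloor\sqrt T\rfloor\ge n^{1/6}$.

**Lemma 4** (Few relations)**.** *Among the $Q^{m+N}$ polynomials*
$$c^\lambda\prod_{i,j}M(c)_{ij}^{\alpha_{ij}},\qquad\lambda\in\{0,\dots,Q-1\}^m,\quad\alpha\in\{0,\dots,Q-1\}^N,\tag{11}$$
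*at least $Q^{m+5N/6}\,2^{-O(N)}$ are linearly independent.*

*Proof.* Give a monomial in $c$ the sum of the lengths of its edges, counted with multiplicity. By Lemma 3, the polynomial (11) has a unique shortest monomial, whose exponent is $\lambda+\sum_{i,j}\alpha_{ij}\mathbf 1_{\pi_{ij}}$. Polynomials with distinct unique shortest monomials are linearly independent, since in a linear combination the shortest of these monomials cannot cancel.

If $(\lambda,\alpha)$ and $(\lambda',\alpha')$ give the same exponent, then $\alpha-\alpha'$ belongs to
$$\mathcal U:=\{v\in\mathbb Z^N\colon\|v\|_\infty\le Q,\ \|\Pi v\|_\infty\le Q\}.$$
Moreover, the exponent and $\alpha'$ determine $\lambda'$. So there are at least $Q^{m+N}/|\mathcal U|$ different exponents, and it remains to bound $|\mathcal U|$.

Let $W$ be spanned by the eigenvectors of $\Pi^\top\Pi$ with eigenvalues below $T/2$. The orthogonal components of $v\in\mathcal U$ satisfy
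$$\|v_W\|\le Q\sqrt N,\qquad\|v_{W^\perp}\|^2\le\frac2T\|\Pi v\|^2\le\frac{2Q^2m}T\le2m.$$
The open unit cubes centered at the points of $\mathcal U$ are disjoint. They lie in the product of a ball of radius $2Q\sqrt N$ in $W$ and a ball of radius $\sqrt{2m}+\sqrt N$ in $W^\perp$. In any dimension, a ball of radius $R$ has volume at most $\exp(\pi R^2)$, because $\int\exp(-\pi\|v\|^2)\,dv=1$. Scaling the first ball by $2Q$ gives
$$|\mathcal U|\le(2Q)^{\dim W}\exp\bigl(\pi N+\pi(\sqrt{2m}+\sqrt N)^2\bigr)\le Q^{N/6}\,2^{O(N)}.\qquad\square$$

**The cost of one generalized gradient** Lemmas 2 and 4 together produce more independent polynomials than (1) allows for a cheap map $\xi$.

**Theorem 1** (Superlinear cost)**.** *Let $M$ be the network above. For all sufficiently large $n$, the program (2) has length $s=\Theta(n^2)$, while every stationarity test takes*
$$\Omega(n^2\log n)=\Omega(s\log s)$$
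*steps on the input $Z(\mathbf c,0,0)$ for almost every $\mathbf c$.*

*Proof.* We use the notation of Section 3. Apply Lemma 4 to both copies of the network and take products. This gives a set $\mathcal B$ of monomials in $z$ with all exponents below $Q$ and
$$|\mathcal B|\ge Q^{D-N/3}\,2^{-O(N)},$$
such that the polynomials $\mathbf c\mapsto\mu(Z(\mathbf c,0,0))$, $\mu\in\mathcal B$, are linearly independent.

We claim that the polynomials
$$\mu(z)\,\xi(z)^\beta,\qquad\mu\in\mathcal B,\quad\beta\in\{0,\dots,Q-1\}^N,\tag{12}$$
are linearly independent over $\mathbb C$. Otherwise there is a nontrivial relation among them, and its coefficients $\gamma_{\mu\beta}$ can be taken in their coefficient field $K_0(w)$. Let $h$ be the least total degree $|\beta|$ that occurs in it. Substitute $z=Z(\mathbf c_*,\varepsilon y,w)$ from Lemma 2, divide by $\varepsilon^{rh}$, and take constant terms. By (6),
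$$\sum_{|\beta|=h}\ \sum_{\mu\in\mathcal B}\gamma_{\mu\beta}\,\mu(Z(\mathbf c_*,0,0))\,b^\beta=0.$$
The components of $(\mathbf c_*,b)$ are algebraically independent over $K_0(w)$, so this is a polynomial identity in $(\mathbf c,b)$. By the choice of $\mathcal B$, all its coefficients vanish. This contradicts the choice of $h$ and proves the claim.

The polynomials (12) have degree at most $Q(D+N)\le2QD$ in $(z,\xi)$. Hence, (1) yields
$$Q^{D+2N/3}\,2^{-O(N)}\le|\mathcal B|\,Q^N\le2^L\binom{2QD+D}{D}\le2^L(9Q)^D.$$
Since $D=O(N)$, it follows that
$$L\ge\tfrac23N\log_2Q-O(N)\ge\tfrac19n^2\log_2n-O(n^2).$$
The assertion follows from $L=O(t)$. □

**Corollary 1.** *For the programs of Theorem 1, each of the following tasks requires $\Omega(s\log s)$ steps of a deterministic algorithm in the worst case, even if the answer has to be correct only for admissible $z$.*

1. *At a prescribed point $x$, return a Clarke gradient of $f_z$, or an approximation to one with relative error at most a fixed number below one. In particular, this covers Bouligand and directionally active gradients.*
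2. *For $\hat f_z(x):=f_z(x)+\frac12\|x\|^2$, return a point $x$ with $\hat f_z(x)<\hat f_z(0)$ if one exists, and any point otherwise.*
3. *For the single function $F(z,x):=f_z(x)$, return the gradient with respect to all variables at every point where $F$ is Fréchet differentiable.*

*Proof.* In each case, $O(s)$ further steps give a stationarity test. In the first, $\partial_Cf_z(x)=\{g(z)\}$ by (3), so the answer vanishes exactly if $g(z)$ does. In the second, a point of descent exists exactly if $g(z)\ne0$, and it suffices to evaluate $\hat f_z$ at the answer. In the third, the Lipschitz continuity of the median gives, for fixed $n$ and admissible $z$,
$$F(z+\dot z,\dot x)=\langle g(z),\dot x\rangle+o(\|\dot x\|)\qquad\text{as }(\dot z,\dot x)\to0.$$
Thus $F$ is differentiable at $(z,0)$ with gradient $(0,g(z))$. □

For admissible $z$, the function $\hat f_z$ is a quadratic with Hessian $I$. Started along the negative gradient, the method of [3] minimizes it in one iteration. By Proposition 1, the minimizer $-g(z)$ can be found in $O(s)$ steps almost surely. No deterministic method can guarantee any descent at that cost.

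Lemma 1 uses only that the path of $z_*$ never gives a wrong answer. The bound therefore also holds for algorithms that toss coins but never err. Furthermore, the absolute values in (2) are nested only twice, and for Clarke gradients this is minimal. Without nesting, a reverse sweep with slope zero at all vanishing arguments returns the midpoint of the gradients at $x\pm\tau\zeta$, for generic $\zeta$ and small $\tau>0$, which is a Clarke gradient.

## 5 Dense layers and matrix multiplication

Now let $c=(A,B)$ and $M(c)=AB$ with $A,B\in\mathbb R^{n\times n}$, so that (2) is a network with a bounded number of dense layers. Let $\omega$ be the exponent of matrix multiplication, which is the same over $\mathbb R$ and $\mathbb C$ [8]. The border rank of a bilinear map is the least number of products of linear forms with which it can be computed over $\mathbb P$ up to a small error. By Bini's theorem [4], the border rank of the $n\times n$ matrix product is at least $n^\omega$ for $n\ge2$.

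**Theorem 2** (Exact exponent)**.** *Let $M(A,B)=AB$ and $n\ge2$. Every stationarity test for (2) takes $\Omega(n^\omega/\log n)$ steps on $Z(\mathbf c,0,0)$ for almost every $\mathbf c$. Conversely, $n^{\omega+o(1)}$ deterministic steps yield an element of $\partial f_z(x;d)$ for all $z,x,d$.*

*Proof.* For the upper bound, form $E^1$ and $E^2$ with two matrix products. Then apply the deterministic procedure of Proposition 1 to the remaining $O(n)$ operations of (2), at a cost of $O(n^2)$.

For the lower bound we differentiate (6). The partial derivatives with respect to the components of $\mathbf c_*$ and $b$ extend to commuting derivations of $\mathbb C$ that vanish on $K_0(w)$. They act on $\mathbb P$ coefficientwise and map small series to small series. Put $z_\varepsilon:=Z(\mathbf c_*,\varepsilon y,w)$, let $H_\nu$ be the Jacobian of $\xi$ with respect to $C^\nu$ at $z_\varepsilon$, and set $H:=H_1+wH_2$. With the small matrix $Y:=\partial y/\partial b$, differentiation with respect to $b$ gives
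$$\varepsilon HY=\varepsilon^r(I-Y).$$
Hence $H$ is invertible, and $\varepsilon^rH^{-1}=\varepsilon Y(I-Y)^{-1}$ is small.

Let $\delta$ be the derivative with respect to $\mathbf c_*$ in a direction $(\dot A^1,\dot B^1,\dot A^2,\dot B^2)$ with indeterminate entries. Apply $\delta$ twice to (6) and multiply by $\frac12H^{-1}$. With $P_\nu:=H^{-1}H_\nu$, the result is
$$P_1(\dot A^1\dot B^1)+P_2(\dot A^2\dot B^2)+\tfrac12(\varepsilon I+\varepsilon^rH^{-1})\,\delta^2y=-\tfrac12H^{-1}\xi''(z_\varepsilon)[\delta z_\varepsilon,\delta z_\varepsilon].\tag{13}$$
The third term on the left has small coefficients. By the product rule along the program for $\xi$, the entries on the right are linear combinations of $L$ products of linear forms in the indeterminates.

The bounded series form a valuation ring, so there are Smith decompositions $P_\nu=U_\nu\Delta_\nu V_\nu$. Here $\Delta_\nu$ is diagonal, and $U_\nu$, $V_\nu$ and their inverses are bounded. For one $\nu$, at least $N/2$ diagonal entries are not small. Otherwise $I=P_1+wP_2$ would be the sum of a singular and a small matrix, which is impossible.

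Set the indeterminates of the other copy to zero, multiply (13) by $U_\nu^{-1}$, and divide the rows belonging to these diagonal entries by them. Small terms stay small, and $V_\nu(0)$ is invertible. Taking the bilinear part at most doubles the number of products. We obtain a space $\mathcal L$ of complex linear forms on $n\times n$ matrices, with $\dim\mathcal L\ge N/2$, such that evaluating a basis of $\mathcal L$ at $\dot A\dot B$ has border rank at most $2L$.

The substitutions $\dot A\mapsto U\dot A$, $\dot B\mapsto\dot BV$ with unitary $U,V$ give translates of $\mathcal L$ with the same property. This group action is irreducible, so the orthogonal projections onto the translates average to $(\dim\mathcal L/N)\,I$. For any subspace $\mathcal R$, the compression of one of these projections to $\mathcal R$ therefore has trace, and hence rank, at least $\frac12\dim\mathcal R$. The corresponding translate $\mathcal L'$ satisfies $\dim(\mathcal R\cap\mathcal L'^\perp)\le\frac12\dim\mathcal R$. Thus at most $1+\log_2N$ translates span all linear forms. Bini's theorem gives
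$$n^\omega\le2L(1+\log_2N),$$
and $L=O(t)$ completes the proof. □

Unless $\omega=2$, the deterministic overhead for these networks thus grows like a power of the dimension.

## 6 Summary and outlook

We have shown that no deterministic algorithm in real arithmetic can supply a Clarke gradient for all piecewise linear programs and all coefficient values at a constant multiple of the evaluation cost. The obstruction already occurs for linear functions. For methods based on directionally active gradients, Proposition 1 shows that a random tie-breaking direction removes it on such programs.

The bounds are asymptotic, and the constants in Theorem 1 are poor. They concern exact real data and the operations $+,-,\times,/$ with comparisons. They make no claim about data of known finite precision, about approximations with a prescribed absolute error, or about algorithms that call other elementary functions. If many gradients are needed for the same coefficients, they do not exclude that the extra work is paid only once.

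Two questions remain open. The first is the size of the worst case overhead between $\log n$ and $n$. For programs of the form (2), a better lower bound would carry over to the evaluation of the polynomial matrix $M$, where the degree method gives nothing beyond $n^2\log n$. The second concerns Clarke gradients with respect to all variables of one fixed function. Corollary 1 covers the Fréchet gradient of $F$, but the Clarke differential of $F$ at the same points can be larger, and the proof gives no bound for selecting one of its elements.
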